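# Undecidability of the Limiting Cost of Hamiltonian-Based Descent for Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hamiltonian-based algorithm of Hale, Wardi, Jaleel and Egerstedt drives its optimality function to zero. This paper shows that, for nonconvex problems, that theorem cannot be supplemented by a computable last-iterate rate, by a procedure for computing the limiting cost, or by convergence of the state trajectories. We construct one finite-horizon problem with switched linear dynamics, a linear cost and rational data, together with a computable sequence of initial controls. For all large $n$, the cost obtained from the $n$th control tends to the optimal value $-1$ if the $n$th Turing machine halts. Otherwise it tends to $0$, and the state trajectories do not converge. The result holds for any Armijo parameters when the direction is the pointwise minimizer of the Hamiltonian with a fixed rule for ties. It extends to weak-star open sets of initial controls, and to every method that satisfies a sufficient-descent inequality and gains at most a multiple of the optimality function in each step.

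## 1. Introduction

Let the state of a switched linear system obey

$$\dot x=\Big(A_0+\sum_{i=1}^m u_iA_i\Big)x,\qquad x(0)=x_0,\qquad t\in[0,1],\tag{1}$$

where $u(t)\in U:=\{-1,1\}^m$ selects one of $2^m$ modes. The cost to be minimized is

$$J=\int_0^1\Big(c_0+\sum_{i=1}^m u_ic_i\Big)^{\top}x\,dt.\tag{2}$$

Our problems have a finite description in the following sense.

**Assumption 1.1.** All entries of $A_i$, $c_i$ and $x_0$ are rational.

Hale, Wardi, Jaleel and Egerstedt [1] proposed an algorithm for a class of problems that includes (1)–(2). It moves a relaxed control towards a pointwise minimizer of the Hamiltonian with an Armijo step size. Their main result is that an optimality function $\theta$, which measures the violation of the Maximum Principle, tends to zero along every run. Their simulations suggest more. Most of the descent occurs in the first few iterations, and the authors expect the state trajectories to converge [1, Sections 1 and 4.1].

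This paper asks how much of this can be added to the theorem. For one fixed problem satisfying Assumption 1.1, we prove the following.

- No program can approximate the limiting cost of the algorithm from its initial control with error less than $1/2$.
- The convergence $\theta\to0$ has no computable rate that covers all initial controls with rational switching times. The function $\theta$ can become extremely small and then, after a delay exceeding any computable bound, return to a fixed size.
- From a weak-star open set of initial controls, the state trajectories do not converge.

These statements assume that the algorithm uses the pointwise minimizer, with ties broken as in (4) below. They also hold for every *local descent sequence*, as defined in Section 2.2. Consequently, changing the step-size rule, adding errors that respect the descent inequalities, or switching to gradient projection with a small step does not remove the obstruction.

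The algorithm of [1] is a conditional gradient method. For such methods, the best of the first $k$ values of $|\theta|$ is $O(k^{-1/2})$ [2], and faster rates hold under convexity or growth conditions [3, 4, 5]. For analytic objectives in finite dimensions, bounded sequences satisfying suitable descent conditions converge [6, 7]. The underlying Łojasiewicz inequality extends to certain control problems with a quadratic control penalty [8], but not to all analytic functionals [9]. Ref. [10] gives nonconvergent conditional gradient sequences for smooth convex functions constructed from infinitely many prescribed level sets.

On the computational side, Ref. [11] constructs dynamical systems with noncomputable basins of attraction. Ref. [12] proves that replicator dynamics is Turing complete, and Ref. [13] designs losses on which gradient descent traces a Turing machine. Stability of polynomial vector fields was recently shown to be undecidable [14, 15]. Each of these results concerns specified dynamics. In our example the computation is encoded in the cost, and all local descent methods are forced to carry it out. We know of no earlier result of this kind.

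Several ingredients are classical. Encoding Diophantine equations by sine functions and differential equations goes back to Richardson [16] and Adler [17]. A valley that spirals towards a circle appears in [18, 6], and the realization of iterated integrals by bilinear systems is in [19].

Section 2 collects the background. Section 3 states the results and constructs the problem, Section 4 analyzes descent on it, and Section 5 concludes.

**Notation.** Dots denote derivatives in $t$, and primes denote other derivatives. Constants in $O(\cdot)$, and the positive constants $c,C$, may depend on the fixed problem and on the descent constant $\kappa$. They never depend on the indices $n,N,k$ or on the parameter $T$ introduced below.

## 2. Review of Established Results

### 2.1. Relaxed Controls and the Algorithm

Since (1) and (2) are affine in $u$, a relaxed control acts only through its mean. We therefore work in the set $\mathcal U$ of measurable functions $u:[0,1]\to[-1,1]^m$, where Algorithms 3.3 and 3.6 of [1] coincide. Put

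$$\|v\|^2=|V(1)|^2+\int_0^1|V(t)|^2dt,\qquad V(t)=\int_0^tv .$$

On $\mathcal U$ this norm induces the weak-star topology, in which $\mathcal U$ is compact. A *rational schedule* is a piecewise-constant $U$-valued control with rational switching times. Rational schedules are dense in $\mathcal U$.

Let $\varphi_i(t)$ be the coefficient of $u_i$ in the Hamiltonian, evaluated along the state and costate of $u$. By [1, Proposition 3.1], $J'(u)v=\int_0^1\sum_i\varphi_iv_i\,dt$. The optimality function of [1] is thus

$$\theta(u)=\min_{v\in\mathcal U}J'(u)(v-u)\le0.\tag{3}$$

It is weak-star continuous, and we call its zeros *extremals*. The minimum is attained by

$$v_i(t)=-1\ \text{ if }\varphi_i(t)\ge0,\qquad v_i(t)=1\ \text{ if }\varphi_i(t)<0,\tag{4}$$

which is the rule used in [1, Section 4.1].

Fix $\alpha,\beta,\eta\in(0,1)$. If $\theta(u)=0$, the algorithm stays at $u$. Otherwise it chooses $v\in\mathcal U$ with $J'(u)(v-u)\le\eta\theta(u)$, for example (4). It then moves to $u+\lambda(v-u)$, where $\lambda$ is the largest of $1,\beta,\beta^2,\dots$ satisfying

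$$J(u+\lambda(v-u))-J(u)\le\alpha\eta\lambda\theta(u).\tag{5}$$

### 2.2. Descent Conditions

For $\kappa>0$, we call $\{u_k\}_{k\ge0}\subset\mathcal U$ a *$\kappa$-local descent sequence* if, for all $k$,

$$\kappa\big(\theta(u_k)^2+\|u_{k+1}-u_k\|^2\big)\le J(u_k)-J(u_{k+1})\le\kappa^{-1}|\theta(u_k)|.\tag{6}$$

The left inequality is a sufficient-descent condition of the type used in [6, 7]. The right inequality limits the gain to a multiple of what the linear model (3) predicts. It excludes jumps to a remote, much better control.

Since $J$ is bounded, (6) implies that $\theta(u_k)\to0$ and that every accumulation point is an extremal. It also implies that only $O(\varepsilon^{-2})$ iterates have $|\theta|>\varepsilon$.

### 2.3. Iterated Integrals and Diophantine Sets

Put $u_0\equiv1$ in this paragraph. For words $\omega$ in the letters $0,\dots,m$, define $I_\emptyset=1$ and $I_{\omega i}(t)=\int_0^tu_iI_\omega$. By integration by parts, products of these functions are integer linear combinations of them [19]. The $I_\omega$ of bounded length satisfy a system of the form (1), and every $I_\omega(1)$ has the form (2). This gives the following fact.

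**Proposition 2.1.** Every polynomial with rational coefficients in finitely many $I_\omega(1)$ is the cost of a problem (1)–(2) satisfying Assumption 1.1. The integrals $\int_0^1u_i$ can be taken to be coordinates of $x(1)$. $\square$

We also use the Davis–Putnam–Robinson–Matiyasevich theorem [20].

**Proposition 2.2.** For every recursively enumerable set $K$ of positive integers there is a polynomial $P$ with integer coefficients such that $n\in K$ if and only if $P(n,e)=0$ for some $e\in\mathbb Z^d$. $\square$

## 3. A Problem with Undecidable Limiting Cost

**Theorem 3.1.** Let $K$ be a recursively enumerable set of positive integers. There are a problem (1)–(2) satisfying Assumption 1.1, with optimal cost $-1$, and weak-star open subsets $\mathcal O_n$ of $\mathcal U$, $n\ge4$, with the following properties.

(a) A rational schedule in $\mathcal O_n$ can be computed from $n$.

(b) For all $\alpha,\beta,\eta\in(0,1)$ there is $\kappa>0$ such that every run of the algorithm with direction (4) is a $\kappa$-local descent sequence. It suffices that the last component of the direction obey (4).

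(c) For every $\kappa>0$ there is $n_0$ such that, for $n\ge n_0$, every $\kappa$-local descent sequence starting in $\mathcal O_n$ satisfies

$$\lim_{k\to\infty}J(u_k)=\begin{cases}-1,&n\in K,\\ \ \ 0,&n\notin K.\end{cases}$$

If $n\notin K$, all accumulation points of the sequence are weak-star local minimizers. Moreover, two fixed coordinates of the final states $x_k(1)$ have a whole circle as their set of accumulation points.

**Corollary 3.2.** Let $K$ be the halting set, and fix $\kappa>0$ and any method that produces $\kappa$-local descent sequences on this problem.

(a) No program, given an initial rational schedule, always returns the limiting cost of the method with error less than $1/2$.

(b) There is $\varepsilon_0>0$ with the following property. For every computable function $B$ with positive integer values, there are infinitely many $n$ such that every run from $\mathcal O_n$ has indices $k'>k>B(n)$ with

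$$J(u_k)>0,\qquad|\theta(u_k)|\le1/B(n),\qquad|\theta(u_{k'})|\ge\varepsilon_0,$$

and has limiting cost $-1$.

The cost will have a narrow valley, parametrized by $T$, whose floor descends to height $0$ as $T\to\infty$. Passing through an integer $T$ tests one candidate solution of $P(n,e)=0$. A successful test opens a way out of the valley.

### 3.1. The Search Function

Take $P$ from Proposition 2.2. For a positive integer $N$, put $\bar N_0=N$. For $j=1,\dots,d$, let $\bar N_j$ be the integer nearest to $\bar N_{j-1}^{1/2}$, and put $\bar e_j(N)=\bar N_{j-1}-\bar N_j^2$.

Every $e\in\mathbb Z^d$ equals $\bar e(N)$ for infinitely many $N$. Indeed, choose any $\bar N_d>\max_j|e_j|$ and define $\bar N_{j-1}=\bar N_j^2+e_j$ backwards. Call $N$ a *witness* for $n$ if $P(n,\bar e(N))=0$. Then $n$ has infinitely many witnesses if $n\in K$, and none otherwise.

We need a smooth version of this enumeration. Let $q=\max(1,\deg P)$ and $\ell=2q+1$. For $T\ge4$, let $\operatorname{rd}_T$ be the continuous function vanishing at $0$ for which $(\cos\pi \operatorname{rd}_T(s),\sin\pi\operatorname{rd}_T(s))$ is a positive multiple of $(\cos\pi s,T^{-2\ell}\sin\pi s)$. It is smooth in $(T,s)$, increasing in $s$, and fixes all multiples of $1/2$. For an integer $j$,

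$$\operatorname{rd}_T(s)=j+\pi^{-1}\arctan(T^{-2\ell}\tan\pi s)\quad\text{if }|s-j|<1/2.\tag{7}$$

Define functions of $T$ by

$$N_0=T,\qquad s_j=N_{j-1}^{1/2},\qquad N_j=\operatorname{rd}_T(s_j),\qquad e_j=N_{j-1}-N_j^2.\tag{8}$$

By induction, $s_j,N_j\in[1,T]$ and $|e_j|\le T$. For $T\ge n$, put

$$g_n(T)=T^{2\ell}\sin^2\pi T+4P(n,e(T))^2,\qquad\gamma_n(T)=\frac34-\frac1{1+g_n(T)}\in\Big[-\frac14,\frac34\Big).\tag{9}$$

**Lemma 3.3.** The following hold for all large $n$ and all $T\ge n$.

(i) $\gamma_n(T)\ge1/4$, unless $|T-N|<N^{-\ell}$ for a witness $N$.

(ii) If $N>n$ is a witness, then $\gamma_n(N)\le-1/5$. Moreover, $\gamma_n'(T)\le-1$ whenever $T\in[N-N^{-\ell},N]$ and $|\gamma_n(T)|\le1/8$.

*Proof.* Let $N$ be an integer nearest to $T$. If $|T-N|\ge N^{-\ell}$, then $T^\ell|\sin\pi T|\ge2(T/N)^\ell\ge1$. Hence $g_n\ge1$, which is equivalent to $\gamma_n\ge1/4$.

Now let $|T-N|\le N^{-\ell}$. Suppose that $|N_{j-1}-\bar N_{j-1}|\le N^{-\ell}$ and $|N_{j-1}'|\le1$, as is true for $j=1$. Squares of half-odd integers are congruent to $1/4$ modulo $1$, so $s_j^2$ is at distance at least $1/8$ from each of them. It follows that $\bar N_j$ is the integer nearest to $s_j$, and that $|\cos\pi s_j|\ge cN^{-1/2}$. By (7), both $N_j-\bar N_j$ and $N_j'$ are $O(N^{1-2\ell})$, which continues the induction.

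Thus $e(T)-\bar e(N)=O(N^{-\ell})$ and $e'(T)=O(1)$. Consequently

$$P(n,e(T))-P(n,\bar e(N))=O(N^{-q-2}),\qquad\frac d{dT}P(n,e(T))=O(N^{q-1}).$$

If $N$ is not a witness, then $|P(n,e(T))|\ge1/2$ and $g_n\ge1$. This proves (i).

If $N$ is a witness, then $4P(n,e(T))^2$ and its derivative are $O(1/N)$. In particular, $\gamma_n(N)\le-1/5$. For $T\le N$ put $\chi=T^\ell\sin\pi(N-T)\ge0$, so that $\chi'\le-N^\ell$. If $|\gamma_n|\le1/8$, then $1/7\le g_n\le3/5$, and hence $\chi\ge1/3$. Therefore $g_n'\le-\frac23N^\ell+O(1)$, and $\gamma_n'=g_n'/(1+g_n)^2\le-1$. $\square$

### 3.2. The Valley

We next describe $\gamma_n$ by equations that do not involve $n$. Let $z\in\mathbb R^{2d+5}$. Write

$$(\hat\pi,\hat n,s_1,N_1,\dots,s_d,N_d)=2T(z_1,\dots,z_{2d+2}),$$

and call the last three coordinates $\xi_1,\xi_2,\gamma$. With $N_0=T$ and $e_j=N_{j-1}-N_j^2$, let $F(T,z)$ have the following components, in the order of the unknowns:

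$$\begin{aligned}
&\sin\hat\pi,\qquad\sin(\hat\pi\hat n),\\
&s_j^2-N_{j-1},\qquad T^{2\ell}\sin(\hat\pi N_j)\cos(\hat\pi s_j)-\cos(\hat\pi N_j)\sin(\hat\pi s_j)\qquad(j=1,\dots,d),\\
&2\xi_1-\cos T,\qquad2\xi_2-\sin T,\\
&(4\gamma-3)\big(1+T^{2\ell}\sin^2(\hat\pi T)+4P(\hat n,e)^2\big)+4.
\end{aligned}\tag{10}$$

For $T\ge n\ge4$, the equation $F=0$ has a smooth solution $z_n(T)$. It is given by $\hat\pi=\pi$, $\hat n=n$, Equation (8), $\xi:=\xi_1+i\xi_2=e^{iT}/2$ and $\gamma=\gamma_n(T)$. All its coordinates lie in $[-3/4,3/4]$.

Each sine and cosine in (10) has an argument that is a polynomial $\omega_j(T,z)$ with integer coefficients. Hence

$$F(T,z)=\Psi\big(T,z,(e^{i\omega_j})_j\big),$$

where $\Psi$ is a polynomial map with integer coefficients in $T$, $z$ and the real and imaginary parts of the exponentials. Fix an integer $\Omega$ such that $|\omega_j|\le T^\Omega/2$ for $T\ge4$ and $|z|_\infty\le1$.

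The control will be $u=(w,u^h,u^b)$. Here $u^h$ and $u^b$ are scalar inputs. The vector $w$ consists of a scalar $u^\rho$, a vector $u^z$, and one pair of inputs for each $\omega_j$, regarded as a complex input $u^j$. Put

$$\rho=\int_0^1u^\rho,\quad z=\int_0^1u^z,\quad U_j(t)=\int_0^tu^j,\quad h=\int_0^1\frac{1+u^h}2,\quad b=\int_0^1u^b.$$

Let $[w]$ denote the Hilbert norm of $(\rho,z,(U_j)_j)$, with the $U_j$ measured in $L^2$. This is a seminorm with $[w]\le\|w\|$. We write $\rho(v)$ and $\gamma(v)$ for the corresponding linear functionals of a direction $v$.

With $T=1/\rho$ and $\omega_j=\omega_j(T,z)$, define

$$y_j=1+T^\Omega U_j,\qquad r_j(t)=y_j(t)-1-i\omega_j\int_0^ty_j,\qquad\zeta_j=1+i\omega_j\int_0^1y_j,$$

$$R(w)=\rho^\Lambda\Big(\Psi\big(T,z,(\zeta_j)_j\big),\ (r_j)_j\Big).\tag{11}$$

The integer $\Lambda$ is chosen to cancel all negative powers of $\rho$. Thus $R$ is defined for all $w$. It is a polynomial map into a product of a Euclidean space and $L^2$ spaces, whose norm we write as $\|R\|$. Its first two derivatives with respect to $[\cdot]$ are bounded on the admissible controls.

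The *valley* is the curve $w_n(T)$, $T\ge n$, given by

$$u^\rho\equiv1/T,\qquad u^z\equiv z_n(T),\qquad u^j(t)=i\omega_jT^{-\Omega}e^{i\omega_jt},\qquad\omega_j=\omega_j(T,z_n(T)).$$

**Lemma 3.4.** There is an integer $a\ge1$ such that the following hold for all $T\ge n\ge4$.

(i) $R(w_n(T))=0$. The real components of $w_n(T)$ are bounded in absolute value by $3/4$, and those of $w_n'(T)$ by $T^a$.

(ii) If $w$ is admissible, $\rho(w)=1/T$, and $\delta:=w_n(T)-w$ satisfies $[\delta]\le T^{-2a}$, then $[\delta]\le T^a\|R(w)\|$.

*Proof.* For $|z|_\infty\le1$, the derivatives of $F$ of order at most two are bounded by $T^C$. The Jacobian $F_z$ is lower triangular. At $z_n(T)$ its diagonal entries have absolute value at least $1$. This is immediate except for the rounding equations, whose derivatives in $N_j$ equal

$$\pi T^{2\ell}\big(\cos^2\pi s_j+T^{-4\ell}\sin^2\pi s_j\big)^{1/2}\ge\pi .$$

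Hence $F_z^{-1}$ and $z_n'=-F_z^{-1}F_T$ are bounded by $T^C$. On the valley we have $y_j=e^{i\omega_jt}$, $r_j=0$ and $\zeta_j=e^{i\omega_j}$. Part (i) follows.

For (ii), put $\varepsilon=\|R(w)\|$, so that $|\Psi|$ and $\|r_j\|_{L^2}$ are at most $T^\Lambda\varepsilon$. Variation of constants gives

$$1+i\omega_j\int_0^ty_j=e^{i\omega_jt}+i\omega_j\int_0^te^{i\omega_j(t-s)}r_j(s)\,ds.$$

Since $\omega_j$ is real, $|\zeta_j-e^{i\omega_j}|$ and $\|y_j-e^{i\omega_jt}\|_{L^2}$ are at most $T^C\varepsilon$. Therefore $|F(T,z)|\le T^C\varepsilon$, and Taylor's formula yields

$$|z-z_n(T)|\le T^C\big(\varepsilon+|z-z_n(T)|^2\big).$$

For large $a$ the quadratic term can be absorbed, so $|z-z_n(T)|\le T^C\varepsilon$. The frequencies $\omega_j$, and then the functions $U_j$ in $L^2$, differ from their valley values by at most $T^C\varepsilon$. Enlarging $a$ completes the proof. $\square$

### 3.3. The Cost

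Put $D=32a$, and define

$$W=\rho^D+\|R(w)\|^2,\qquad J=(1-h)(W+h\gamma)-h^2+Mb^2.\tag{12}$$

The positive integer $M$ is chosen to bound the absolute value of the second derivative of $J-Mb^2$ along all segments $u+\lambda(v-u)$, $\lambda\in[0,1]$, in $\mathcal U$. The functional (12) is a rational polynomial in iterated integrals, so Proposition 2.1 realizes it in the form (1)–(2).

For $u\in\mathcal U$ with $\rho>0$ and $T=1/\rho\ge n$, we keep the notation $\delta=w_n(T)-w$. Define the tube $\mathcal T_n$ and the initial set $\mathcal O_n$ by

$$\mathcal T_n=\{T\ge n,\ [\delta]\le T^{-2a},\ h\le1/T\},$$

$$\mathcal O_n=\big\{|T-n-\tfrac12|<\tfrac18,\ [\delta]<T^{-2a},\ h<1/T,\ J<(n+\tfrac14)^{-D}\big\}.$$

The set $\mathcal O_n$ is open, and it contains $(w_n(n+\frac12),-1,0)$. It is defined by strict inequalities between quantities that can be computed to any precision for a rational schedule. A search over all rational schedules and precisions therefore finds one in $\mathcal O_n$. This proves Theorem 3.1(a).

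## 4. Convergence Analysis

We first verify that the algorithm of [1] is a local descent method on this problem. The term $Mb^2$ was included for this purpose.

**Lemma 4.1.** Part (b) of Theorem 3.1 holds.

*Proof.* Let $\theta=\theta(u)<0$ and $\tilde J(\lambda)=J(u+\lambda(v-u))$. The Hamiltonian coefficient of $u^b$ is the constant $2Mb$. Rule (4) thus gives $1\le|b(v)-b(u)|\le2$, and so

$$M\le\tilde J''\le9M,\qquad\theta\le\tilde J'(0)\le\eta\theta.$$

The upper bounds show that (5) holds whenever $\lambda\le2(1-\alpha)\eta|\theta|/(9M)$. Since $\theta$ is bounded, the accepted step satisfies $\lambda\ge c|\theta|$, with $c$ depending on $\alpha,\beta,\eta$.

The lower bounds give $0\le\tilde J(0)-\tilde J(\lambda)\le\lambda|\theta|-M\lambda^2/2$. Hence $\lambda\le2|\theta|/M$, and the decrease is at most $|\theta|$. By (5) the decrease is at least $\alpha\eta\lambda|\theta|$, which dominates multiples of both $\theta^2$ and $\lambda^2$. Since $\|v-u\|^2\le8m$, (6) follows. $\square$

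Next, direct differentiation of (12) gives

$$J_h:=\frac{\partial J}{\partial h}=-W+(1-2h)\gamma-2h,\qquad J=W+(1+\gamma)h^2+Mb^2+hJ_h.\tag{13}$$

**Lemma 4.2.** Every extremal with negative cost has cost $-1$, and this is the optimal cost.

*Proof.* We have $W\ge0$, $\gamma\ge-1$ and $h\ge0$. By (13), $J<0$ implies $J_h<0$, so an extremal with negative cost has $h=1$. Every extremal has $b=0$. Hence its cost is $-1$. This value is attained, and a global minimizer is an extremal. $\square$

From now on $\kappa$ is fixed and $n$ is large. For $u\in\mathcal T_n$, expand $R(w_n(T))=0$ about $w$. Lemma 3.4 gives $R'(w)\delta=-R+O([\delta]^2)=-R+O(\|R\|/T)$, and therefore

$$2\langle R,R'(w)\delta\rangle\le-\|R\|^2.\tag{14}$$

Let $E=J-\rho^D$ be the height above the valley floor.

**Lemma 4.3.** Let $u\in\mathcal T_n$ and $\gamma_n(T)\ge1/4$. With $Q=\|R\|^2+h+b^2$,

$$cQ\le E\le CQ,\qquad cE\le|\theta(u)|\le C\big(E^{1/2}+T^{1-D}\big).$$

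*Proof.* Here $\gamma\ge1/5$, while $h$ and $W$ are $O(1/T)$. The first estimate follows from

$$E=(1-h)\|R\|^2+h\big((1-h)\gamma-h-\rho^D\big)+Mb^2.$$

We also have $1/6\le J_h\le C$. The derivative of $J$ towards $(w_n(T),-1,0)$ equals

$$(1-h)\big(2\langle R,R'(w)\delta\rangle+h\gamma(\delta)\big)-hJ_h-2Mb^2.$$

By (14) this is at most $-cQ$, which gives the lower bound on $|\theta|$.

In any feasible direction, the input $u^h$ contributes at least $-hJ_h$ to the derivative. The other inputs contribute $O(\rho^{D-1}+\|R\|+h+|b|)$. This gives the upper bound. $\square$

Fix a $\kappa$-local descent sequence with $u_0\in\mathcal O_n$. A subscript $k$ denotes evaluation at $u_k$, and $\Delta_k=\|u_{k+1}-u_k\|$.

**Lemma 4.4.** Suppose that $u_k\in\mathcal T_n$, that $n+\frac14\le T_k\le X$, and that $\|R_k\|,h_k,\Delta_k\le X^{-7a}$. Then

$$u_{k+1}\in\mathcal T_n,\qquad T_{k+1}\ge n+\tfrac14,\qquad|T_{k+1}-T_k|\le X^{-4a}.$$

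*Proof.* Since $|\rho_{k+1}-\rho_k|\le\Delta_k$, we have $|T_{k+1}-T_k|\le2X^2\Delta_k\le X^{-4a}$. By Lemma 3.4,

$$[\delta_{k+1}]\le X^a\|R_k\|+\Delta_k+O\big(X^a|T_{k+1}-T_k|\big)=O(X^{-3a}).$$

Also $h_{k+1}\le2X^{-7a}$, so $u_{k+1}\in\mathcal T_n$.

If $T_{k+1}<n+\frac14$, then $T_{k+1}\ge n+\frac18$, and $\gamma_n(T_{k+1})\ge1/4$ by Lemma 3.3. Lemma 4.3 then gives $J_{k+1}\ge T_{k+1}^{-D}>(n+\frac14)^{-D}>J_0$. This contradicts descent. $\square$

If $n\in K$, let $N$ be its least witness exceeding $n$, and put $S=N-N^{-\ell}$. If $n\notin K$, put $S=\infty$. In both cases $\gamma_n\ge1/4$ on $[n+\frac14,S]$.

The tube narrows as $T$ grows, so monotonicity of the cost does not by itself keep the iterates inside it. The next proof shows that the height $E$ is dissipated faster than the tube narrows.

**Proposition 4.5.** As long as $T_0,\dots,T_k\le S$, we have $u_k\in\mathcal T_n$, $T_k\ge n+\frac14$, and

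$$0\le E_k=O(T_k^{2-D}),\qquad|\theta_k|=O(T_k^{1-D/2}),\qquad|T_{k+1}-T_k|\le T_k^{-4a}.\tag{15}$$

If $T_k\le S$ for all $k$, then $T_k\to\infty$.

*Proof.* For $u\in\mathcal T_n$ we have $|\xi-e^{iT}/2|\le T^{-2a}$. Let $\tau$ be the argument of $\xi$ nearest to $T$, so that $\tau=T+O(T^{-2a})$. We prove by induction that

$$u_k\in\mathcal T_n,\qquad T_k\ge n+\tfrac14,\qquad E_k\le\tau_k^{2-D}.\tag{16}$$

This holds for $k=0$, since $E_0<(n+\frac14)^{-D}$.

Assume (16) and $T:=T_k\le S$. Lemma 4.3 gives the first two estimates in (15), and also $\|R_k\|,h_k=O(T^{1-D/2})$. By (6),

$$\Delta_k\le\kappa^{-1}|\theta_k|^{1/2}=O(T^{1/2-8a}).$$

Lemma 4.4 therefore applies with $X=T$. It gives the last estimate in (15) and the first two assertions of (16) at $k+1$.

For the third assertion, (6) and Lemma 4.3 give $J_k-J_{k+1}\ge2\kappa|\theta_k|\Delta_k\ge cE_k\Delta_k$. Since $\rho_k^D-\rho_{k+1}^D=O(T^{1-D}\Delta_k)$,

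$$E_{k+1}\le(1-c\Delta_k)\tau_k^{2-D}+O(T^{1-D}\Delta_k).$$

The numbers $\tau_k$ and $\tau_{k+1}$ differ by less than $1$. They are arguments of two complex numbers of modulus at least $1/4$ that are at most $\Delta_k$ apart. Hence $\tau_{k+1}-\tau_k=O(\Delta_k)$, and

$$E_{k+1}\le\tau_{k+1}^{2-D}-\Delta_k\big(c\tau_k^{2-D}-O(T^{1-D})\big)\le\tau_{k+1}^{2-D}.$$

This completes the induction.

Finally, suppose that $T_k\le S$ for all $k$. Since $\theta_k\to0$, Lemma 4.3 shows that every accumulation point has $R=0$ and $h=b=0$. At such a point, the derivative of $J$ in the direction that replaces $u^\rho$ by $0$ is $-D\rho^D$. The point is an extremal, so $\rho=0$. Thus $\rho_k\to0$. $\square$

It remains to show that a witness forces the sequence out of the valley. In particular, the sequence must not stall at a saddle point near the exit.

**Proposition 4.6.** If $n\in K$, then $J_k<0$ for some $k$.

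*Proof.* By Proposition 4.5 there is a first index $k_1$ with $T_{k_1+1}>S$, and $T_{k_1}\ge N-2$. Put $\sigma=N^{1-D/2}\le N^{-15a}$. Then $J_{k_1}=O(\sigma^2)$.

Suppose that $J_k\ge0$ for all $k$. By (6),

$$|\theta_k|+\Delta_k=O(\sigma)\qquad(k\ge k_1).\tag{17}$$

*Step 1: confinement.* We claim that $u_k\in\mathcal T_n$ and $n+\frac14\le T_k\le N$ for all $k\ge k_1$. This holds at $k_1$. Assume it at $k$, and omit the subscript.

Replacing $u^h$ by $1$ shows that $\theta\le(1-h)J_h$, so $J_h\ge-2|\theta|$. Since $\gamma\ge-1/2$, the second identity in (13) gives

$$W+\tfrac12h^2\le J+2h|\theta|\le J+\tfrac14h^2+4\theta^2.$$

With (17) and Lemma 3.4, we obtain

$$W+h^2=O(\sigma^2),\qquad[\delta]=O(N^a\sigma).\tag{18}$$

The constants here do not depend on the previous induction steps.

The first identity in (13) now gives $\gamma\ge-O(\sigma)$, and hence $\gamma_n(T)\ge-O(N^a\sigma)$. Lemma 4.4 applies with $X=N$. If $T_{k+1}>N$, then $N-T\le N^{-4a}$, and Lemmas 3.3 and 3.4 give $\gamma_n(T)\le-1/5+N^{-3a}$. This is a contradiction, so the claim holds at $k+1$.

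*Step 2: there is no extremal to approach.* Let $u$ be an accumulation point. It is an extremal in $\mathcal T_n$, has $n+\frac14\le T\le N$, and satisfies (18). For every direction $v$ such that $w+v$ is admissible,

$$0\le D\rho^{D-1}\rho(v)+2\langle R,R'(w)v\rangle+h\gamma(v).\tag{19}$$

Take $v=\delta$, for which $\rho(v)=0$. By (14), $\|R\|^2\le h[\delta]\le hT^a\|R\|$. Therefore

$$\|R\|\le T^ah,\qquad[\delta]\le T^{2a}h.\tag{20}$$

Next take $v=\delta+\frac14T^{-a}w_n'(T)$, which is feasible by Lemma 3.4(i). We have $\rho(w_n')=-\rho^2$ and $\gamma(w_n')=\gamma_n'$. Since $R$ vanishes along the valley, $R'(w_n)w_n'=0$, and so $R'(w)w_n'=O(T^a[\delta])$. Substitute these facts in (19), multiply by $4T^a$, and use (14) and (20). The result is

$$0<D\rho^{D+1}\le h\gamma_n'(T)+O(T^{4a}h^2).$$

Thus $h>0$, and $\gamma_n'(T)\ge-O(N^{4a}\sigma)>-1$.

On the other hand, $0<h<1$ and extremality imply $J_h=0$. By (13) and (18), $\gamma=O(\sigma)$, and therefore $|\gamma_n(T)|\le1/8$. This forces $T\in(S,N]$, where Lemma 3.3(ii) gives $\gamma_n'(T)\le-1$. The contradiction proves the proposition. $\square$

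*Proof of Theorem 3.1.* Parts (a) and (b), and the value of the optimal cost, were established above.

If $n\in K$, Proposition 4.6 and monotonicity show that every accumulation point is an extremal with negative cost. By Lemma 4.2, $J_k\to-1$.

If $n\notin K$, Proposition 4.5 gives $T_k\to\infty$ and $J_k\to0$. Every accumulation point has $J=h=0$ and $\gamma\ge1/4$. Near such a point $J\ge h\big((1-h)\gamma-h\big)\ge0$, so it is a local minimizer. Finally, $T_{k+1}-T_k\to0$ and $\xi_k-e^{iT_k}/2\to0$. The accumulation points of $\xi_k$ therefore form the circle $|\xi|=1/2$. By Proposition 2.1, $\xi_1$ and $\xi_2$ are coordinates of $x(1)$. $\square$

*Proof of Corollary 3.2.* A program as in (a), applied to the schedules of Theorem 3.1(a), would decide membership in $K$ for all $n\ge n_0$. This is impossible.

For (b), note that being a witness is decidable. If $N\le n+B(n)+3$ held for all but finitely many $n\in K$, then $K$ would be decidable. Hence $N>n+B(n)+3$ for infinitely many $n\in K$.

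For a large such $n$, take $k=k_1$ from the proof of Proposition 4.6. By (15), we have $k\ge N-n-3>B(n)$, $J_k>0$ and $|\theta_k|\le1/N\le1/B(n)$.

By Lemma 4.2 and compactness, $|\theta|$ has a positive minimum $\theta_*$ on the set $\{-2/3\le J\le-1/3\}$. As the cost falls to $-1$, either an iterate lies in this set, or one step lowers the cost by more than $1/3$. In the second case (6) gives $|\theta|\ge\kappa/3$ at that step. Take $\varepsilon_0=\min(\theta_*,\kappa/3)$. The index $k'$ so obtained exceeds $k$ once $1/N<\varepsilon_0$. $\square$

We close the section with three remarks.

1\) Gradient projection in $L^2$ with a sufficiently small constant step $s$ also satisfies (6). Write $v=u_{k+1}-u_k$. The projection inequality gives $\|v\|_{L^2}^2/s\le-J'(u_k)v\le|\theta_k|\le C\|v\|_{L^2}$. The decrease in cost lies between $\frac12$ and $\frac32$ times $-J'(u_k)v$.

2\) Some locality condition is necessary. A method that jumps directly to $h=1$, $b=0$ satisfies the left inequality in (6) for small $\kappa$, and it always reaches the optimum from $\mathcal O_n$. We make no claim for choices of the inexact minimizer in [1] that violate (6).

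3\) Nonconvergence can also occur while the cost tends to the global optimum. Delete the input $u^h$, so that $J=W+Mb^2\ge0$. The function $\gamma_n$ then plays no role in Lemmas 4.3 and 4.4, and Proposition 4.5 holds with $S=\infty$. The cost tends to its minimum $0$, while the final states accumulate on a circle.

## 5. Conclusions

The convergence theorem of [1] has an effective form, namely that only $O(\varepsilon^{-2})$ iterates have $|\theta|>\varepsilon$. We have shown that there is in general no computable bound on when the last of these iterates occurs. The limiting cost cannot be computed from the initial control, and the state trajectories need not converge. All of this happens on one switched linear problem with rational data, and for every local descent method.

The example has a large, unoptimized dimension. It is stable under small perturbations of the initial control, but we do not claim stability under perturbations of the system matrices. It remains open whether two modes suffice, and whether a single run can have a noncomputable real number as its limiting cost.

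## References

[1] M.T. Hale, Y. Wardi, H. Jaleel and M. Egerstedt. Hamiltonian-based algorithm for optimal control. arXiv:1603.02747, 2016.

[2] S. Lacoste-Julien. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345, 2016.

[3] J.C. Dunn. Convergence rates for conditional gradient sequences generated by implicit step length rules. *SIAM J. Control Optim.*, Vol. 18, 1980.

[4] K. Kunisch and D. Walter. On fast convergence rates for generalized conditional gradient methods with backtracking stepsize. arXiv:2109.15217, 2021.

[5] R. Zhao. On the convergence rate of the duality gap in the generalized Frank-Wolfe method under the weak growth condition. arXiv:2608.23767, 2026.

[6] P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, Vol. 16, 2005.

[7] H. Attouch, J. Bolte and B.F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.*, Vol. 137, 2013.

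[8] A. Scagliotti. A gradient flow equation for optimal control problems with end-point cost. arXiv:2107.00556, 2021.

[9] A. Haraux and M.A. Jendoubi. The convergence problem for dissipative autonomous systems: classical methods and recent advances. arXiv:1502.06841, 2015.

[10] J. Bolte, C.W. Combettes and E. Pauwels. The iterates of the Frank-Wolfe algorithm may not converge. arXiv:2202.08711, 2022.

[11] D.S. Graça and N. Zhong. Robust non-computability of dynamical systems and computability of robust dynamical systems. arXiv:2305.14448, 2023.

[12] G.P. Andrade, R. Frongillo and G. Piliouras. No-regret learning in games is Turing complete. arXiv:2202.11871, 2022.

[13] G. Welper. Universality of gradient descent neural network training. arXiv:2007.13664, 2020.

[14] M. Korda. Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058, 2026.

[15] I.O. Shevchenko, J. Liu and X. Liu. Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434, 2026.

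[16] D. Richardson. Some undecidable problems involving elementary functions of a real variable. *J. Symbolic Logic*, Vol. 33, 1968.

[17] A. Adler. Some recursively unsolvable problems in analysis. *Proc. Amer. Math. Soc.*, Vol. 22, 1969.

[18] H.B. Curry. The method of steepest descent for non-linear minimization problems. *Quart. Appl. Math.*, Vol. 2, 1944.

[19] M. Fliess. Fonctionnelles causales non linéaires et indéterminées non commutatives. *Bull. Soc. Math. France*, Vol. 109, 1981.

[20] Yu.V. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
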